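# Instance-Optimal Online Conformal Risk Control under Capacity-Constrained Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal risk control (OCRC) adjusts prediction sets so that their average loss stays near a target. When feedback is delayed and at most $K$ pending predictions can be tracked, most losses may never be observed. Existing guarantees for this setting concern the bias of the average loss, require knowledge of the delays, and have no converse. We determine how well the *realized* average loss can be controlled. For every capacity and every delay sequence, an explicit recursion gives the minimax realized risk gap over $T$ rounds, up to polylogarithmic factors and an additive term of order $T^{-1/2}$. A single policy, which knows nothing about the delays, attains this value. It is therefore competitive on every delay sequence with the best policy that knows the sequence in advance. For i.i.d. delays with a bounded moment of order $\beta\le 1$, and losses that may depend on the delays, we obtain the minimax rate without logarithmic factors. It is $T^{-\gamma}$ with $\gamma=\min\{1/2,\,1-(1+\beta+\dots+\beta^K)^{-1}\}$. The rate $T^{-1/2}$ thus requires a first moment with one slot, and a moment of order $(\sqrt5-1)/2$ with two. For $\beta\le1/2$, every additional slot improves the exponent. The lower bounds hold already for the miscoverage loss.

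## I. Introduction

### A. Context and Motivation

Online conformal prediction [2] and OCRC [3] calibrate a pre-trained model by moving a threshold in response to observed losses. With immediate feedback, they control the loss that is actually incurred, on any data sequence.

In patient follow-up or human annotation, a loss is revealed only after a delay, and only if the case was monitored in the meantime. Wang and Simeone [1] introduced OCRC for this situation, with at most $K$ cases monitored at once. They asked how the tracking capacity should be allocated and how the attainable risk scales with it. They answered by optimizing an upper bound within one family of policies, and listed policies that need no knowledge of the delay distribution as future work.

This paper addresses the same questions over all policies. The difficulty is that slow feedback cannot be ignored, since the slow cases may be the ones on which the model fails. Yet waiting for one slow case takes a slot away from every case that arrives during the wait. Those cases pose the same problem with $K-1$ slots. We show that this recursion determines the minimax risk gap, and that a simple randomized rule solves it without knowing the delays.

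### B. Related Work

*1) Conformal Methods with Delayed or Missing Feedback:* Coverage under delays with unlimited tracking is studied in [4], [5], and intermittent feedback in [6], [7]. The efficiency cost of coverage constraints is studied in [8], [9], without a tracking constraint. The closest work is [1], whose tracking model we adopt and whose results are reviewed in Sec. III.

*2) Online Learning with Limited Tracking:* The capacity constraint is due to Ryabchenko, Attias, and Roy [10], and was carried over to convex optimization in [11], [12]. These works bound regret through the total delay or the backlog. The capacity-dependent lower bounds in [10], [12] count the observations available under a fixed delay. Heavy-tailed and outcome-dependent delays have been studied for bandits with unlimited tracking [13], [14]. To our knowledge, no earlier work characterizes the effect of capacity on individual delay sequences.

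*3) Weighted Sampling:* Our tracking policy combines two known operations. One is the replacement step of Ting's Unbiased Space Saving sketch [15], a relative of reservoir sampling (see also [16]). The other is Russian roulette from Monte Carlo simulation [17], which discards a sample at random and reweights it if it survives. What is new is the rule that couples the two, and the analysis of this rule under delays.

### C. Main Contributions

- **A policy that needs no delay information:** Equal-variance OCRC (EV-OCRC) exposes every tracked round to eviction whenever the capacity is saturated. Its tracking rule has no parameter other than $K$.
- **Instance optimality:** We give upper and lower bounds on the realized risk gap for every delay sequence and every $K$ (Theorem 1). Up to an additive $T^{-1/2}$, EV-OCRC is within a factor $O(\ln^5T)$ of the best policy that knows all delays in advance. The factor does not depend on $K$.
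- **Scaling laws:** For stochastic delays, we find the minimax rate up to constants for every fixed capacity and moment order (Theorem 2). For arbitrary delays, about $\log_2\log_2T$ slots realize all the gain of $K$ slots, except for $\sqrt K$ and logarithmic factors (Corollary 1).
- **Efficiency:** The same policy satisfies a regret bound against the best fixed threshold, which is sublinear even for delays with infinite mean (Proposition 1).

### D. Organization

Sec. II states the problem and Sec. III recalls the existing guarantees. Sec. IV describes EV-OCRC. Secs. V and VI treat arbitrary and stochastic delays, and Sec. VII closes the paper. All proofs are in the appendices.

## II. Problem Formulation

### A. Setting

There are $T\ge4$ rounds, indexed by $[T]=\{1,\dots,T\}$. An *interval* is a set of consecutive rounds. The target risk is $\alpha\in(0,1)$.

In round $t$, the predictor chooses a threshold $r_t$ in an operating range $[0,B]$ and outputs the set of labels with score at most $r_t$. The data of the round determine a nonincreasing *loss curve* $L_t(\cdot):[0,B]\to[0,1]$, and the incurred loss is $L_t=L_t(r_t)$. For the miscoverage loss, $L_t(r)$ indicates that the score of the true label exceeds $r$. The predictor may instead *abstain*, by outputting the empty set or the full label set. These have the known losses $1$ and $0$.

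The loss curves are arbitrary, provided that the operating range brackets the target.

**Assumption 1.** For every interval $J$,
$$\sum_{t\in J}(L_t(B)-\alpha)\le\sqrt T\quad\text{and}\quad\sum_{t\in J}(\alpha-L_t(0))\le\sqrt T .$$

This is automatic when the range extends from the empty set to the full set, as in [1].

The feedback of round $t$ is due at the end of round $t+d_t$, where $d_t\in\mathbb Z_{\ge0}$. It is received only if round $t$ is tracked throughout rounds $t,\dots,t+d_t$. Let $\mathcal K_{t-1}$ be the set of rounds tracked at the start of round $t$, with $\mathcal K_0=\emptyset$. After predicting, the predictor may permanently evict any of them and may admit round $t$, provided that at most $K\ge1$ rounds remain tracked. The tracked rounds that are now due form a set $\mathcal O_t$. They deliver their losses and leave.

The *window* of round $t$ and the *peak backlog* are
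$$I_t=\{s\in[T]:t<s\le t+d_t\},\qquad \sigma=\max_{s\in[T]}|\{t:s\in I_t\}| .$$

### B. Delay Models

We consider two models for $\mathbf d=(d_1,\dots,d_T)$.

- **(a) Arbitrary delays:** $\mathbf d$ is any fixed sequence.
- **(b) Stochastic delays:** The delays are i.i.d. with survival function $G(n)=\Pr[d_t\ge n]$.

No bound on the delays is assumed. In both models, the loss curves are chosen after the delays and before the first round, so they may depend on the delays.

### C. Design Goal

Let $Z_t=\sum_{i\le t}(L_i-\alpha)$, and let $N$ be the number of abstentions. The *realized risk gap* is
$$\mathrm{RiskGap}(T)=\frac1T\,\mathbb E\Big[\max_{t\le T}|Z_t|+N\Big],\tag{1}$$
where the expectation is over the randomness of the policy. Abstentions must be charged, since otherwise a fixed schedule of empty and full sets keeps $|Z_t|\le1$ with no feedback at all. Our policy never abstains.

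Our benchmark is the minimax value
$$\mathrm{Gap}^\star_K(\mathbf d)=\inf_{\text{policies}}\ \sup_{\text{loss curves}}\mathrm{RiskGap}(T).\tag{2}$$
The supremum is over curves that satisfy Assumption 1. The infimum is over all randomized policies with capacity $K$, including those that know $T$ and $\mathbf d$ in advance and receive whole loss curves as feedback.

## III. Background: Capacity-Aware OCRC

The policy of [1] draws an independent proxy delay for each round, tracks the round until the proxy expires if a slot is free, and applies inverse probability weights. With a known bound $d_{\max}$ on the delays and learning rate $\eta$, it satisfies
$$\frac{|\mathbb E Z_T|}{T}\le\frac{B}{\eta T}+(2e+1)\Big(\frac{d_{\max}}T\Big)^{K/(K+1)}.\tag{3}$$
For i.i.d. delays with a known law, drawn independently of the data, a similar bound holds with the mean delay in place of $d_{\max}$.

The left side of (3) is a bias, so runs above and below the target can cancel. The criterion (1) dominates it and allows no such cancellation. Moreover, (3) is vacuous once a single delay is of order $T$, which is typical for power-law delays with infinite mean.

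## IV. Equal-Variance OCRC

### A. Tracking Policy

Each tracked round $i$ carries a weight $w_i\ge1$. Round $t$ is *saturated* if $|\mathcal K_{t-1}|=K$.

If round $t$ is not saturated, it is admitted with weight $1$, and we set $\lambda_t=0$. Otherwise, let $j$ be the tracked round of smallest weight (the oldest, in case of a tie), and set $\lambda_t=w_j$. Two steps are then carried out with independent coins.

1. **Contest.** With probability $1/(\lambda_t+1)$, evict $j$ and admit $t$. Otherwise, keep $j$ and reject $t$. The winner gets weight $\lambda_t+1$.
2. **Thinning.** For every $i\in\mathcal K_{t-1}\setminus\{j\}$, let
$$w_i'=w_i+\frac{\lambda_t}{Kw_i}.\tag{4}$$
With probability $w_i/w_i'$, keep $i$ and give it weight $w_i'$. Otherwise, evict it.

Both steps preserve expected weights. Thinning adds the same variance $w_i(w_i'-w_i)=\lambda_t/K$ to each weight it acts on, which gives the policy its name. A slow round is thus left alone while it obstructs nothing, and its risk of eviction grows with the variance that congestion imposes on new rounds. The cost is $O(K)$ operations per round.

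### B. Threshold Update

Let $\Pi$ denote clipping to $[0,B]$. Starting from $z_1\in[0,B]$, EV-OCRC uses
$$r_t=\Pi(z_t),\qquad z_{t+1}=z_t+\eta\sum_{i\in\mathcal O_t}w_i(L_i-\alpha).\tag{5}$$
We write $\mathrm{Gap}^{\rm EV}_K(\mathbf d)$ for its largest realized risk gap over loss curves that satisfy Assumption 1. By definition, $\mathrm{Gap}^\star_K(\mathbf d)\le\mathrm{Gap}^{\rm EV}_K(\mathbf d)$.

## V. Theoretical Results under Arbitrary Delays

### A. Risk Guarantee

For an interval $J$, set $\Phi_0(J)=|J|$. For $k\ge1$, set $\Phi_k(\emptyset)=0$, and otherwise let $\Phi_k(J)$ be the unique positive solution $y$ of
$$y^2=|J|+\frac1{\sqrt K}\sum_{t\in J}\min\{y,\ \Phi_{k-1}(I_t\cap J)\}.\tag{6}$$
The *tracking complexity* of $\mathbf d$ at capacity $K$ is $\Phi=\Phi_K([T])$.

One may read $\Phi_k(J)$ as the error that $k$ slots leave in the total loss over $J$. In (6), round $t$ is charged the error that one slot fewer would leave over its window. For $K=1$, the complexity is of order $\sqrt T+\min_{S}\{|S|+(\sum_{t\notin S}|I_t|)^{1/2}\}$, a quantity known from delayed bandits [18].

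Throughout, we write
$$\ell=\lfloor\log_2T\rfloor+1,\qquad K_0=\lceil\log_2\log_2T\rceil,\qquad h=\min\{K,K_0\}.$$
The symbols $c_\alpha,C_\alpha$ denote positive constants that depend only on $\alpha$ and may change from line to line.

**Theorem 1 (Instance optimality).** For every capacity $K$, every delay sequence $\mathbf d$, and every $\eta\ge B/\sqrt T$,
$$T\,\mathrm{Gap}^{\rm EV}_K(\mathbf d)\le\sigma+500\,h\ell^2\,\Phi,\tag{7}$$
$$T\,\mathrm{Gap}^\star_K(\mathbf d)\ge c_\alpha\Big(\sigma+\frac{\Phi}{\sqrt h\,\ell^2}\Big)-C_\alpha\sqrt T.\tag{8}$$
The lower bound holds even if (2) is restricted to miscoverage losses. Consequently,
$$\mathrm{Gap}^{\rm EV}_K(\mathbf d)\le C_\alpha(\ln T)^5\big(\mathrm{Gap}^\star_K(\mathbf d)+T^{-1/2}\big).\tag{9}$$

*Proof.* See Appendix C for (7) and Appendix D for (8). Together they give (9), since $h^{3/2}\ell^4=O(\ln^5T)$. ∎

The term $\sigma$ is the cost of delay alone and persists with unlimited capacity. The term $\Phi$ accounts for the capacity. The additive $T^{-1/2}$ is the order of the sampling fluctuation that even an ideal fixed threshold shows on i.i.d. data.

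### B. Scaling Law

The recursion (6) stabilizes after $K_0$ steps. Beyond that point, capacity acts only through the factor $1/\sqrt K$.

**Corollary 1.** For every $K\ge K_0$, every $\mathbf d$, and every $\eta\ge B/\sqrt T$,
$$\mathrm{Gap}^{\rm EV}_{K_0}(\mathbf d)\le C_\alpha\sqrt K\,(\ln T)^5\big(\mathrm{Gap}^\star_K(\mathbf d)+T^{-1/2}\big).$$

*Proof.* See Appendix C. ∎

The first few slots behave differently. By Theorem 2 below, each of them can reduce the gap by a power of $T$.

### C. Efficiency

A small risk gap could also result from oscillating between poor thresholds. To address this, consider the convex function $f_t(r)=\int_0^r(\alpha-L_t(v))\,dv$. For miscoverage, it is the pinball loss up to an additive constant.

**Proposition 1.** Let $\psi(d)=\sum_{n=1}^d\min\{\eta,B/n\}$. For every $K$, $\mathbf d$, $\eta>0$, and $u\in[0,B]$, EV-OCRC satisfies
$$\mathbb E\sum_{t=1}^T\big(f_t(r_t)-f_t(u)\big)\le\frac{B^2}{2\eta}+2\eta T+4\sum_{t=1}^T\psi(d_t).$$

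*Proof.* See Appendix F. ∎

For $\beta\in(0,1]$, we have $\psi(d)\le(B/\beta)(\eta d/B)^\beta$. The choice $\eta=B/\sqrt T$ therefore gives both Theorem 1 and sublinear regret whenever $T^{-1}\sum_td_t^\beta$ stays bounded for some $\beta>0$.

## VI. Theoretical Results under Stochastic Delays

### A. Risk Guarantee

Averaging (9) over the delays shows that EV-OCRC is near-optimal for every delay law, without knowing the law. Under a moment condition, the logarithmic factors can be removed.

For $\beta\in(0,1]$, let $\mathcal G(\beta,\mu)$ be the set of laws with $\mathbb E[d_t^\beta]\le\mu^\beta$. Define
$$\kappa_k=1+\beta+\dots+\beta^k,\qquad\gamma=\min\Big\{\frac12,\ 1-\frac1{\kappa_K}\Big\}.$$

**Theorem 2 (Minimax rate).** There are positive constants $c,C,\mu_0$, depending only on $\alpha,\beta,K$, such that for $\mu_0\le\mu\le T$ and $\eta\ge B/\sqrt T$,
$$c\Big(\frac\mu T\Big)^\gamma\le\sup_{G\in\mathcal G(\beta,\mu)}\mathbb E_G\,\mathrm{Gap}^\star_K(\mathbf d)\le\sup_{G\in\mathcal G(\beta,\mu)}\mathbb E_G\,\mathrm{Gap}^{\rm EV}_K(\mathbf d)\le C\Big(\frac\mu T\Big)^\gamma .$$
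The upper bound holds for all $1\le\mu\le T$. If $\kappa_K<2$, then for each fixed law with $G(n)=\Theta(n^{-\beta})$, both expectations are $\Theta(T^{-\gamma})$ as $T\to\infty$. The lower bounds hold for miscoverage losses.

*Proof.* See Appendix E. ∎

### B. Scaling Law

Some values of the exponent $\gamma$ follow.

| | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|---|
| $\beta=1/3$ | $1/4$ | $4/13$ | $13/40$ | $1/3$ |
| $\beta=1/2$ | $1/3$ | $3/7$ | $7/15$ | $1/2$ |
| $\beta=3/5$ | $3/8$ | $24/49$ | $1/2$ | $1/2$ |
| $\beta=2/3$ | $2/5$ | $1/2$ | $1/2$ | $1/2$ |
| $\beta=1$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

The rate $T^{-1/2}$ is attainable over $\mathcal G(\beta,\mu)$ if and only if
$$\beta+\beta^2+\dots+\beta^K\ge1 .$$
The critical moment order is $1$ for one slot, $0.618\ldots$ for two, and $0.543\ldots$ for three. It decreases to $1/2$ as $K$ grows. For $\beta\le1/2$, the exponent increases strictly with $K$.

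The proof also gives $\mathrm{Gap}^\star_K\ge c_\alpha\sqrt{d/(KT)}-C_\alpha/\sqrt T$ for a constant delay $1\le d\le T$. Hence, for $K\ge2$, the exponent $K/(K+1)$ in (3) cannot be extended from the bias to the realized gap by any policy.

## VII. Conclusion

We have characterized the realized risk gap of capacity-constrained OCRC for every delay sequence, up to polylogarithmic factors and an additive $T^{-1/2}$. For stochastic delays under a moment condition, we have found its exact order. One tracking rule attains both results without information about the delays.

Several questions remain. We do not know whether the factor in (9) can be made constant, or whether the regret in Proposition 1 is the best that is compatible with an optimal gap. Our lower bounds use losses that depend on the delays, so faster rates may be possible when the two are known to be independent. The optimal dependence on the confidence level in high-probability guarantees is also open.

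## References

[1] B. Wang and O. Simeone, "Capacity-constrained delayed feedback for online conformal risk control," arXiv:2611.17059, 2026.

[2] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," in *Proc. NeurIPS*, 2021.

[3] S. Feldman, L. Ringel, S. Bates, and Y. Romano, "Achieving risk control in online learning settings," *Trans. Mach. Learn. Res.*, 2023.

[4] L. El Halabi and A. Brandt, "Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic," arXiv:2609.07251, 2026.

[5] T. Wang, T. Zhou, and E. Dobriban, "Online conformal prediction methods for sequential loss minimization," arXiv:2611.38217, 2026.

[6] M. Zhao, H. Admoni, R. Simmons, A. Ramdas, and A. Bajcsy, "Conformalized interactive imitation learning: Handling expert shift and intermittent feedback," in *Proc. ICLR*, 2025.

[7] B. Wang, M. Zecchin, and O. Simeone, "Mirror online conformal prediction with intermittent feedback," *IEEE Signal Process. Lett.*, vol. 32, 2025.

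[8] Y. Gui, R. F. Barber, and C. Ma, "The cost of enforcing long-run coverage: A phase transition in online conformal prediction," arXiv:2611.21542, 2026.

[9] M. Liu, "The price of hard coverage constraints in online conformal prediction," arXiv:2611.22646, 2026.

[10] A. Ryabchenko, I. Attias, and D. M. Roy, "Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs," in *Proc. COLT*, 2025.

[11] A. Ryabchenko, I. Attias, and D. M. Roy, "Capacity-constrained online convex optimization with delayed feedback," arXiv:2606.11711, 2026.

[12] A. Xiang, Y. Yang, and Y. Shen, "Beyond peak backlog: Conditional energy and temporal geometry in capacity-constrained delayed bandit optimization," arXiv:2608.16216, 2026.

[13] A. G. Manegueu, C. Vernade, A. Carpentier, and M. Valko, "Stochastic bandits with arm-dependent delays," in *Proc. ICML*, 2020.

[14] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour, "Stochastic multi-armed bandits with unrestricted delay distributions," in *Proc. ICML*, 2021.

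[15] D. Ting, "Data sketches for disaggregated subset sum and frequent item estimation," in *Proc. ACM SIGMOD*, 2018.

[16] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup, "Stream sampling for variance-optimal estimation of subset sums," in *Proc. SODA*, 2009.

[17] H. Kahn, "Use of different Monte Carlo sampling techniques," in *Symposium on Monte Carlo Methods*. Wiley, 1956.

[18] J. Zimmert and Y. Seldin, "An optimal algorithm for adversarial bandits with arbitrary delays," in *Proc. AISTATS*, 2020.

## Appendix A: A General Risk Bound for EV-OCRC

Fix the delays and the loss curves. Let $\mathcal F_t$ be generated by the coins of rounds $1,\dots,t$. Then $\mathcal K_{t-1}$, $\lambda_t$, $r_t$, and $L_t$ are $\mathcal F_{t-1}$-measurable.

Let $w_i(t)$ be the weight of round $i$ at the end of round $t$. By convention, it equals $1$ for $t<i$, equals $0$ after rejection or eviction, and stays constant after the feedback is received. For $i\in\mathcal K_{s-1}$, put
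$$\delta_{i,s}=\frac{\lambda_s}{Kw_i(s-1)}\le\frac1K .$$
This appendix bounds the risk gap in terms of
$$U=\Big(2\sum_{s=1}^T\lambda_s\Big)^{1/2}.$$

A *dyadic interval* is a subset of $[T]$ of the form $\{(j-1)2^p+1,\dots,j2^p\}$. Each round lies in at most $\ell$ of them, and each interval is a disjoint union of at most $2\ell$ of them.

### A. Properties of the Weights

**Lemma A-1.**

(i) Each $w_i(\cdot)$ is a martingale, and $w_i(\cdot)w_j(\cdot)$ is a supermartingale for $i\ne j$.

(ii) If $i\in\mathcal K_{s-1}$ for all $s$ in a set $\mathcal T$, then $\big(\sum_{s\in\mathcal T}\delta_{i,s}\big)^2\le\frac2K\sum_{s\in\mathcal T}\lambda_s$.

(iii) All weights are at most $1+U$, and $U\le T$.

*Proof.* (i) In each contest or thinning, a round survives with probability equal to its old weight divided by its new weight. Two distinct rounds are updated independently unless they meet in a contest. In that case, the product of their weights becomes zero.

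(ii) Whenever $i$ survives round $s$, its weight grows by at least $\delta_{i,s}$. Let $\Gamma$ be the sum of the terms preceding $s\in\mathcal T$. Then $w_i(s-1)\ge1+\Gamma$, so
$$(\Gamma+\delta_{i,s})^2-\Gamma^2\le2w_i(s-1)\delta_{i,s}=2\lambda_s/K .$$
Sum over $s\in\mathcal T$.

(iii) Each weight assigned in a saturated round $s$ has the form $w+\delta$, where $w$ is an existing weight, $\delta\le1$, and $w\delta\le\lambda_s$. Since $(w+\delta-1)^2-(w-1)^2\le2\lambda_s$, induction on $s$ gives the first claim. The largest weight grows by at most one per round, so $\lambda_s\le s-1$ and $U\le T$. ∎

### B. Bounding the Sampling Error

**Lemma A-2.** Let $\mathbf a_i$ be $\mathcal F_{i-1}$-measurable Euclidean vectors of norm at most one, and let $M_t=\sum_{i\le t}(w_i(t)-1)\mathbf a_i$. Then $\mathbb E\max_t\|M_t\|\le5\,\mathbb EU$.

*Proof.* The process $M$ is a martingale. The contest in round $t$ contributes $\mathbf a_j-\mathbf a_t$ with probability $\lambda_t/(\lambda_t+1)$, and $\lambda_t(\mathbf a_t-\mathbf a_j)$ otherwise. Its second moment is thus at most $4\lambda_t$. Each thinning independently contributes a second moment of at most $\lambda_t/K$. Hence
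$$\mathbb E[\|M_t-M_{t-1}\|^2\mid\mathcal F_{t-1}]\le5\lambda_t .$$

We now use the standard stopping argument behind Lenglart's inequality. Put $v=(5\sum_t\lambda_t)^{1/2}$. Since $\lambda_t$ is predictable, we can stop $M$ just before $5\sum_{s\le t}\lambda_s$ exceeds $y^2$. Doob's inequality then gives
$$\Pr\Big[\max_t\|M_t\|>y\Big]\le\Pr[v>y]+y^{-2}\,\mathbb E\min\{v^2,y^2\}.$$
The integral of the right side over $y>0$ is $3\,\mathbb Ev\le5\,\mathbb EU$. ∎

### C. Overall Bound

**Lemma A-3.** Under Assumption 1, EV-OCRC satisfies
$$T\,\mathrm{RiskGap}(T)\le\frac B\eta+\sqrt T+1+5\,\mathbb EU+\min\big\{K(1+\mathbb EU),\ \sigma+8\ell\,\mathbb EU\big\}.$$

*Proof.* Let $M_t$ be as in Lemma A-2 with $\mathbf a_i=L_i-\alpha$, and let $W_t=\sum_{i\in\mathcal K_t}w_i(t)$. By (5),
$$Z_t=\frac{z_{t+1}-z_1}{\eta}+\sum_{i\in\mathcal K_t}w_i(t)(L_i-\alpha)-M_t .$$
Given $t$, let $\tau\le t$ be the last round with $z_\tau\le B$. Rounds $\tau+1,\dots,t$ use the threshold $B$, so Assumption 1 gives
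$$Z_t\le Z_{\tau-1}+1+\sqrt T\le B/\eta+W_{\tau-1}+|M_{\tau-1}|+1+\sqrt T .$$
The last round with $z_\tau\ge0$ gives the same bound for $-Z_t$. By Lemma A-2, it remains to bound $\mathbb E\max_{t<T}W_t$.

Lemma A-1(iii) gives $W_t\le K(1+U)$. For the other bound, let $\rho_i=\min\{i+d_i,T\}$. For $t<T$,
$$W_t\le\sigma+\sum_{i\le t}(w_i(t)-1)\,\mathbf 1\{t<\rho_i\le T\}.$$
Apply Lemma A-2 to $\mathbf a_i=\ell^{-1/2}(\mathbf 1\{\rho_i\in D\})_D$, with $D$ ranging over the dyadic intervals, and call the resulting martingale $M'$. Decompose $\{t+1,\dots,T\}$ into at most $2\ell$ dyadic intervals. By Cauchy–Schwarz, the last sum is at most $\sqrt2\,\ell\,\|M'_t\|$. Since $5\sqrt2\le8$, the lemma follows. ∎

## Appendix B: A Recursion on the Number of Slots

### A. Protected Rounds

For a set $\mathcal P$ of rounds, let $\Pr_{\mathcal P}$ be the law of the process with the following coins forced. Rounds in $\mathcal P$ survive every thinning and win every contest against a round outside $\mathcal P$. A contest between two rounds of $\mathcal P$ is won by the older one. All other coins and all weight updates are unchanged.

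Thus $\Pr_\emptyset$ is the true law. The pathwise statements (ii) and (iii) of Lemma A-1 hold under every $\Pr_{\mathcal P}$. The next lemma is a form of size-biasing.

**Lemma B-1.** If $t$ is later than every round in $\mathcal P$, and $X\ge0$ is $\mathcal F_s$-measurable, then
$$\mathbb E_{\mathcal P}[w_t(s)X]\le\mathbb E_{\mathcal P\cup\{t\}}[X].$$

*Proof.* Take a history up to round $s$ that has positive $\Pr_{\mathcal P}$-probability and $w_t(s)>0$. In this history, $t$ has survived all its coins and has met no round of $\mathcal P$ in a contest. Protecting $t$ removes exactly its survival probabilities from the probability of the history. Their product telescopes to $1/w_t(s)$. Sum over these histories. All other histories contribute zero on the left and a nonnegative amount on the right. ∎

### B. The Recursion

Fix an integer $H$ with $1\le H\le K$, and let $q=\lfloor K/H\rfloor\ge K/(2H)$. For an interval $J$ and $1\le k\le H$, define
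$$\mathcal B_k(J)=\{s\in J:\lambda_s>0,\ |\mathcal K_{s-1}\cap J|\ge kq\},\qquad U_k(J)=\Big(2\sum_{s\in\mathcal B_k(J)}\lambda_s\Big)^{1/2}.$$
Also set $U_0(J)=|J|$. A saturated round has $K\ge Hq$ tracked rounds, so $U_H([T])=U$.

**Lemma B-2.** Suppose that all rounds of $\mathcal P$ precede $J$. For $1\le k\le H$ and $y\ge1$,
$$\Pr\nolimits_{\mathcal P}[U_k(J)\ge y]\le\frac{8H}{\sqrt K\,y^2}\sum_{t\in J}\mathbb E_{\mathcal P\cup\{t\}}\min\{y,\ U_{k-1}(I_t\cap J)\}.$$

*Proof.* Let $\mathcal T$ consist of the rounds $s\in\mathcal B_k(J)$ for which the sum of $\lambda_{s'}$ over earlier rounds $s'\in\mathcal B_k(J)$ is less than $y^2/2$. If $U_k(J)\ge y$, then $\sum_{s\in\mathcal T}\lambda_s\ge y^2/2$.

For $t\in J$, let $\mathcal T_t$ consist of the rounds $s\in\mathcal T$ at which $t$ is one of the $q$ oldest members of $\mathcal K_{s-1}\cap J$. The event $\{s\in\mathcal T_t\}$ is $\mathcal F_{s-1}$-measurable. Each $s\in\mathcal T$ lies in exactly $q$ of these sets, so
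$$q\sum_{s\in\mathcal T}\lambda_s=K\sum_{t\in J}\sum_{s\in\mathcal T_t}w_t(s-1)\,\delta_{t,s}.$$
Put $\Gamma_t=\sum_{s\in\mathcal T_t}\delta_{t,s}$. Taking expectations and applying Lemma B-1 to each term gives
$$\frac{y^2}2\Pr\nolimits_{\mathcal P}[U_k(J)\ge y]\le2H\sum_{t\in J}\mathbb E_{\mathcal P\cup\{t\}}\Gamma_t.\tag{B-1}$$

We bound $\Gamma_t$ pathwise in two ways. First, once the last element of $\mathcal T_t$ is removed, the remaining values $\lambda_s$ sum to less than $y^2/2$. Lemma A-1(ii) gives
$$\Gamma_t\le y/\sqrt K+1/K\le2y/\sqrt K .$$

Second, let $s\in\mathcal T_t$. Then $s\in I_t\cap J$. At least $(k-1)q$ members of $\mathcal K_{s-1}\cap J$ are younger than $t$. They lie between $t$ and $s$, and hence in $I_t\cap J$. For $k\ge2$, this shows that $\mathcal T_t\subseteq\mathcal B_{k-1}(I_t\cap J)$, and Lemma A-1(ii) gives
$$\Gamma_t\le U_{k-1}(I_t\cap J)/\sqrt K .$$
For $k=1$, the same inequality follows from $\delta_{t,s}\le1/K$.

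Substituting both bounds into (B-1) proves the lemma. ∎

## Appendix C: Proofs of the Upper Bound in Theorem 1 and of Corollary 1

### A. Properties of the Tracking Complexity

The right side of (6), divided by $y^2$, decreases strictly from $\infty$ to $0$. The solution is therefore unique. Moreover, $\Phi_k(J)\le y$ if and only if the right side at $y$ is at most $y^2$. We use this test repeatedly.

**Lemma C-1.** The value $\Phi_k(J)$ is nondecreasing under inclusion of intervals, and
$$\sqrt{|J|}\le\Phi_k(J)\le\Phi_{k-1}(J)\le|J|\qquad(k\ge1).$$
Furthermore, $\Phi\le\Phi_h([T])\le\sqrt2\,\Phi$.

*Proof.* The lower bound $\sqrt{|J|}$ is immediate, and monotonicity in $J$ follows by induction on $k$. The last round $t$ of $J$ has $I_t\cap J=\emptyset$, so the test at $y=|J|$ gives $\Phi_1\le\Phi_0$. Induction then gives $\Phi_k\le\Phi_{k-1}$.

Suppose that $\Phi_j\le c\,\Phi_k$ on all intervals, with $c\ge1$. The test at $y=\sqrt c\,\Phi_{k+1}(J)$ shows that $\Phi_{j+1}\le\sqrt c\,\Phi_{k+1}$. If $h<K$, apply this $h$ times, starting from $\Phi_0\le\sqrt T\,\Phi_{K-h}$. Since $h=K_0$ in this case, we obtain $\Phi_h\le T^{2^{-h-1}}\Phi_K\le\sqrt2\,\Phi_K$. If $h=K$, there is nothing to prove. ∎

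### B. Proof of (7)

Take $H=h$ in Appendix B, and let $C_1=32h\ell$. We show by induction on $k\le h$ that
$$\mathbb E_{\mathcal P}U_k(J)\le C_1\Phi_k(J)$$
for every interval $J$ and every set $\mathcal P$ preceding it. This is clear if $k=0$ or $J=\emptyset$.

Otherwise, let $\varphi=\Phi_k(J)\ge1$ and $e_t=\Phi_{k-1}(I_t\cap J)$. For $t\in J$, the set $\mathcal P\cup\{t\}$ precedes $I_t\cap J$. By the induction hypothesis, the $t$th expectation in Lemma B-2 is at most
$$\min\{y,C_1e_t\}\le(y/\varphi+C_1)\min\{\varphi,e_t\}.$$
Using (6), we obtain for $y\ge1$
$$\Pr\nolimits_{\mathcal P}[U_k(J)\ge y]\le8h\Big(\frac\varphi y+\frac{C_1\varphi^2}{y^2}\Big).$$
Bound the probability by one for $y\le C_1\varphi/4$, and recall that $U_k(J)\le U\le T$. Integration gives
$$\mathbb E_{\mathcal P}U_k(J)\le\varphi\,(C_1/4+8h\ln T+32h)\le C_1\varphi,$$
since $\ell\ge\max\{3,\ln T\}$. This completes the induction.

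By Lemma C-1, $\mathbb EU\le32\sqrt2\,h\ell\,\Phi$. Now (7) follows from Lemma A-3 and $B/\eta\le\sqrt T\le\Phi$. ∎

### C. Proof of Corollary 1

Let $\Phi'_k$ be defined by (6) with $K_0$ in place of $K$, and let $c=\sqrt{K/K_0}$. Induction on $k$, with the test at $y=c\,\Phi_k(J)$, gives $\Phi'_k\le c\,\Phi_k$. By Lemma C-1, $\Phi'_{K_0}([T])\le\sqrt2\,c\,\Phi$. Combine (7) at capacity $K_0$ with (8) at capacity $K$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

### A. Reduction to Estimation

Fix $\mathbf d$, a round $\tau$, and a random vector $x\in[-1,1]^T$. Consider a tracking policy with capacity $K$ that receives $x_t$ as the feedback of round $t$. Using the feedback received before round $\tau$, it outputs an estimate $\hat X$. Let $\mathrm{Err}_\tau(x)$ be the infimum of $\mathbb E|\sum_{t\le\tau}x_t-\hat X|$ over such procedures. By conditioning on internal randomness, it suffices to consider deterministic procedures.

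**Lemma D-1.** Even if (2) is restricted to miscoverage losses,
$$T\,\mathrm{Gap}^\star_K(\mathbf d)\ge c_\alpha\mathrm{Err}_\tau(x)-C_\alpha\sqrt T .$$

*Proof.* Let $c_0=\min\{\alpha,1-\alpha\}/3$ and
$$p_t(r)=\alpha+c_0(2-4r/B+x_t),$$
which lies in $[0,1]$ for $r\in[0,B]$. Draw independent uniform variables $\omega_t\in[0,1]$, and set $L_t(r)=\mathbf 1\{\omega_t<p_t(r)\}$. This is the miscoverage loss of the score $p_t^{-1}(\omega_t)$. An estimation procedure can simulate any policy on this instance by drawing the $\omega_t$ itself.

Let $Y$ be the sum of $L_t-p_t(r_t)$ over the rounds $t\le\tau$ without abstention. These terms are martingale differences, so $\mathbb E|Y|\le\sqrt T/2$. The quantity $Z_\tau-Y$ is $c_0$ times the sum of $x_t$ over the same rounds, plus a function of the actions in rounds $1,\dots,\tau$. Write that function as $-c_0\hat X$. Then
$$|Z_\tau|+N\ge c_0\Big|\sum_{t\le\tau}x_t-\hat X\Big|-|Y| .$$

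It remains to enforce Assumption 1. We have $p_t(B)\le\alpha-c_0$ and $p_t(0)\ge\alpha+c_0$. By Hoeffding's inequality, each condition on an interval of length $n$ fails with probability at most
$$e^{-2(c_0n+\sqrt T)^2/n}\le e^{-8c_0\sqrt T}.$$
There are at most $2T^2$ conditions, and $\max_t|Z_t|+N\le2T$. Instances that violate Assumption 1 thus contribute at most $4T^3e^{-8c_0\sqrt T}\le C_\alpha$ to the expected cost. The lemma follows by taking the worst of the remaining instances. ∎

For the backlog term, choose $\tau$ lying in $\sigma$ windows. Let $x_t$ equal one common uniform sign if $\tau\in I_t$, and $0$ otherwise. The sign is not revealed before round $\tau$, so
$$\mathrm{Err}_\tau(x)\ge\sigma.\tag{D-1}$$

### B. Observable Sets

Call a set $S$ of rounds *$k$-feasible in $J$* if every $s\in S\cap J$ lies in at most $k-1$ of the windows $I_t$ with $t\in S\cap J$. For $k=0$, this means that $S\cap J=\emptyset$. We use three facts.

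- **(F1)** The set of rounds whose feedback is received is $K$-feasible in $[T]$. Indeed, if $s$ and $t$ are received and $s\in I_t$, then both are tracked in round $s$.
- **(F2)** If $S$ is $k$-feasible in $J$ and $t\in S\cap J$, then $S$ is $(k-1)$-feasible in $I_t\cap J$. Indeed, the window $I_t$ covers that interval and is no longer counted.
- **(F3)** If $S$ is $K$-feasible in $[T]$, then any $n$ of its rounds include at least $n/K$ with pairwise disjoint windows. To see this, color $S$ in increasing order with $K$ colors, giving $s$ a color not used by any $t\in S$ with $s\in I_t$.

### C. A Gaussian Prior

Define the *classes* to be $[T]$ and the sets
$$A_{k,i}=\{t:\Phi_k(I_t)\ge2^i\},\qquad0\le k<h,\quad0\le i<\ell .$$
There are at most $2h\ell$ classes. Take independent standard Gaussians $\xi_t$ for each round, and $\xi_{A,D}$ for each class $A$ and dyadic interval $D$. With $\varepsilon^2=1/(2h\ell^2)$, set
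$$g_t=\xi_t+\varepsilon\sum_{(A,D):\,t\in A\cap D}\xi_{A,D}.$$
Then $\mathrm{Var}(g_t)\le2$.

**Lemma D-2.** Let $b=64\sqrt{h\ell^3}$. If $S$ is $K$-feasible in $[T]$, then
$$T+\mathrm{Var}\Big(\sum_{t=1}^Tg_t\ \Big|\ (g_s)_{s\in S}\Big)\ge\frac{\Phi^2}{2b^2}.$$

*Proof.* Gaussian conditional means are linear. The conditional variance therefore equals $\mathrm{Var}(\sum_tv_tg_t)$ for some real vector $v$ with $v_t=1$ for all $t\notin S$. Write $v(A)=\sum_{t\in A}v_t$, and define
$$Q(J)=\sum_{t\in J}(1+v_t^2)+\varepsilon^2\sum_A\sum_{D\subseteq J}v(A\cap D)^2 .$$
The left side of the lemma is $Q([T])$. The function $Q$ is superadditive over disjoint subintervals. For a class $A$ and an interval $J'\subseteq J$, dyadic decomposition and Cauchy–Schwarz give
$$Q(J)\ge\frac{v(A\cap J')^2}{4h\ell^3}.\tag{D-2}$$

Let $\chi=1$ if $h=K$ and $\chi=\sqrt T$ otherwise, and put $b_k=b\,\chi^{2^{-k}}$. We claim that, for $0\le k\le h$,
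$$S\text{ is }(K-h+k)\text{-feasible in }J\quad\Longrightarrow\quad Q(J)\ge\Phi_k(J)^2/b_k^2.\tag{D-3}$$
The case $k=h$, $J=[T]$ proves the lemma, since $b_h\le\sqrt2\,b$ and $\Phi_h([T])\ge\Phi$.

*Base case.* If $h=K$, then $v=1$ on $J$, and (D-2) with $A=[T]$ gives the claim. If $h<K$, use $Q(J)\ge|J|\ge|J|^2/T$.

*Choice of a class.* Let $k\ge1$ and $J\ne\emptyset$. Put $y=\Phi_k(J)$ and $e_t=\Phi_{k-1}(I_t\cap J)$. If $|J|\ge y^2/2$, the claim follows from $Q(J)\ge|J|$. Otherwise, (6) gives
$$\sum_{t\in J}\min\{y,e_t\}\ge\sqrt K\,y^2/2 .$$
Let $n_i=|\{t\in J:e_t\ge2^i\}|$. Each $e_t$ is either zero or at least one, and $1\le y\le T$. Hence
$$\sum_{i\ge0:\,2^i\le y}2^in_i\ \ge\ \frac{\sqrt K\,y^2}4\ \ge\ \sqrt K\sum_{i\ge0:\,2^i\le y}\Big(\frac{y^2}{8\ell}+\frac{2^iy}{16}\Big).$$
So there is an $i<\ell$ for which the set $R=\{t\in J:e_t\ge2^i\}$, of size $n$, satisfies
$$n\ge\frac y{16}\qquad\text{and}\qquad2^in\ge\frac{\sqrt K\,y^2}{8\ell}.\tag{D-4}$$

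For $t\in J$, the intervals $I_t$ and $J\cap(t,\infty)$ are nested, and their intersection is $I_t\cap J$. By the monotonicity in Lemma C-1, $R=A_{k-1,i}\cap J'$, where
$$J'=\{t\in J:\Phi_{k-1}(J\cap(t,\infty))\ge2^i\}$$
is an initial segment of $J$. Thus (D-2) applies to $R$.

*Case 1: $v(R)\ge n/2$.* By (D-2) and (D-4),
$$Q(J)\ge\frac{n^2}{16h\ell^3}\ge\frac{y^2}{b^2}\ge\frac{y^2}{b_k^2}.$$

*Case 2: $v(R)<n/2$.* Then $\sum_{t\in R\cap S}(1-v_t)>n/2$, so $n'=|R\cap S|\ge1$. Since $1+v_t^2\ge(1-v_t)^2/2$, Cauchy–Schwarz gives
$$Q(J)\ge\frac{n^2}{8n'} .$$
By (F3), at least $n'/K$ rounds $t\in R\cap S$ have disjoint windows. By (F2), the induction hypothesis applies to each corresponding interval $I_t\cap J$. Superadditivity gives
$$Q(J)\ge\frac{n'}K\cdot\frac{4^i}{b_{k-1}^2}.$$
Take the geometric mean of these two bounds and use (D-4):
$$Q(J)\ge\frac{2^in}{\sqrt{8K}\,b_{k-1}}\ge\frac{y^2}{23\,\ell\,b_{k-1}}\ge\frac{y^2}{b\,b_{k-1}}=\frac{y^2}{b_k^2}.$$
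This proves (D-3). ∎

### D. Overall Bound

Let $x_t$ be $g_t/(2\sqrt\ell)$ clipped to $[-1,1]$. From $\Pr[|g_t|>u]\le2e^{-u^2/4}$ and $e^{-\ell}\le1/T$, we get
$$\sum_t\mathbb E\big|x_t-g_t/(2\sqrt\ell)\big|\le1 .$$

Consider a deterministic procedure. The event that it observes exactly a given set $S$ is determined by $(g_s)_{s\in S}$, and so is its estimate on that event. Given these values, $\sum_tg_t$ is Gaussian with the variance in Lemma D-2, which applies by (F1). The mean absolute distance of a Gaussian from any constant is at least $\sqrt{2/\pi}$ times its standard deviation. Therefore
$$\mathrm{Err}_T(x)\ge\frac1{\sqrt{2\pi\ell}}\Big(\frac\Phi{\sqrt2\,b}-\sqrt T\Big)-1 .$$
Apply Lemma D-1 to this bound and to (D-1), and average the two results. This gives (8). ∎

## Appendix E: Proof of Theorem 2

Constants in this appendix may depend on $\alpha$, $\beta$, and $K$.

### A. Upper Bound

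Take $H=K$ in Appendix B. Define $\pi_0(J,y)=\mathbf 1\{|J|\ge y\}$. For $k\ge1$, let $\pi_k(J,y)=1$ if $y<1$, and otherwise
$$\pi_k(J,y)=\min\Big\{1,\ \frac{8\sqrt K}{y^2}\sum_{t\in J}\int_0^y\pi_{k-1}(I_t\cap J,u)\,du\Big\}.$$
By Lemma B-2 and induction, $\Pr_{\mathcal P}[U_k(J)\ge y]\le\pi_k(J,y)$ whenever $\mathcal P$ precedes $J$. Also, $\pi_k(J,y)$ depends only on the delays of the rounds in $J$.

Let $a_k=\min\{\kappa_k,2\}$. We claim that, for $y\ge\mu\ge1$,
$$\mathbb E_G\,\pi_k(J,y)\le C\,\frac{|J|}\mu\Big(\frac\mu y\Big)^{a_k}.\tag{E-1}$$
For $k=0$, this is the inequality $\mathbf 1\{|J|\ge y\}\le|J|/y$.

Let $k\ge1$ and $a=a_{k-1}$. Given $d_t$, the set $I_t\cap J$ is a fixed interval of length at most $d_t$. It does not contain $t$, so its delays are still i.i.d. By the induction hypothesis,
$$\mathbb E_G\int_0^y\pi_{k-1}(I_t\cap J,u)\,du\le\mu+\mathbb E_G\int_0^y\min\Big\{1,\ C\frac{d_t}\mu\Big(\frac\mu u\Big)^a\Big\}du.\tag{E-2}$$
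There are three cases.

- *$a\beta<1$.* Here $\kappa_{k-1}<2$, since $\kappa_{k-1}\ge2$ would force $\beta>1/2$ and $a=2$. Hence $a_k=1+a\beta$. Using $\min\{1,z\}\le z^\beta$, the right side of (E-2) is at most $C\mu(y/\mu)^{1-a\beta}$.
- *$a\beta\ge1$ and $a>1$.* Here $a_k=2$. The integral over $(0,\infty)$ is at most $C\mu(d_t/\mu)^{1/a}$. Its expectation is at most $C\mu$, because $1/a\le\beta$.
- *$a=\beta=1$.* Here $k=1$ and $a_k=2$. The left side of (E-2) is at most $\mathbb E_Gd_t\le\mu$.

In each case, the left side of (E-2) is at most $C\mu(y/\mu)^{2-a_k}$. This proves (E-1).

Since $a_K>1$ and $\gamma=1-1/a_K$,
$$\mathbb E_G\,\mathbb EU\le\mu+\int_0^\infty\min\Big\{1,\ C\frac T\mu\Big(\frac\mu y\Big)^{a_K}\Big\}dy\le C\,T\Big(\frac\mu T\Big)^\gamma .$$
Apply Lemma A-3 with the first term of the minimum. The remaining terms are absorbed, because
$$T(\mu/T)^\gamma\ge\sqrt{\mu T}.\tag{E-3}$$

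### B. Lower Bound

It suffices to find a law in $\mathcal G(\beta,\mu)$, and a prior $x$ for each $\mathbf d$, such that
$$\mathbb E_G\,\mathrm{Err}_T(x)\ge c\,T(\mu/T)^\gamma-\sqrt T.\tag{E-4}$$
Indeed, Lemma D-1 then applies for each $\mathbf d$. By (E-3), the terms of order $\sqrt T$ are absorbed once $\mu_0$ is large.

*1) Constant Delays:* We first count observations, as in [10]. Let every delay equal $\lfloor\mu\rfloor$. A received round occupies a slot for more than $\mu$ rounds, so at most $n=KT/\mu$ rounds are received.

Let $\theta=1/(3\sqrt n)$ and draw a uniform sign $\zeta$. Given $\zeta$, let the $x_t$ be independent signs with mean $\zeta\theta$. Each observation contributes at most $3\theta^2$ to the relative entropy between the transcripts under $\zeta=\pm1$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimate of $\zeta\theta T$ thus has mean error at least $\theta T/2$. Since $\mathbb E|\sum_tx_t-\zeta\theta T|\le\sqrt T$,
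$$\mathrm{Err}_T(x)\ge\tfrac16\sqrt{\mu T/K}-\sqrt T .$$
This proves (E-4) if $\kappa_K\ge2$, and also if $T/\mu$ is bounded by a constant.

*2) Nested Delays:* Now let $\kappa_K<2$ and $T/\mu\ge C_0$, where $C_0$ is a large constant. For an integer $m\ge\mu$, define
$$n_0=(K+1)m,\qquad\nu_j=\frac1K\Big(\frac\mu{4n_{j-1}}\Big)^\beta,\qquad n_j=(K+1)\Big\lceil\frac{2m}{\nu_j}\Big\rceil\qquad(1\le j\le K).$$
By induction, $n_j=\Theta(\mu(m/\mu)^{\kappa_j})$. Take $m=\lfloor c_1\mu(T/\mu)^{1/\kappa_K}\rfloor$. Choosing $c_1$ small and then $C_0$ large ensures that $m\ge\max\{\mu,\ c_1\sqrt{\mu T}/2\}$, and that
$$3n_K\le T,\qquad n_j\ge2n_{j-1},\qquad(K+1)Te^{-m/4}\le\tfrac12 .$$

Let the delay equal $4n_{j-1}$ with probability $\nu_j\le1/K$, for $1\le j\le K$, and equal $0$ otherwise. Then $\mathbb E[d_t^\beta]=\mu^\beta$.

For $0\le j\le K$, a *level-$j$ block* is an interval $\{(i-1)n_j+1,\dots,in_j\}\subseteq[T]$. Its *group* is the set of its rounds $t$ with
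$$t\equiv j\pmod{K+1}\qquad\text{and}\qquad d_t\ge4n_{j-1},$$
where $n_{-1}=0$. The groups are pairwise disjoint. A level-$0$ group has exactly $m$ rounds. Every other group has binomial size with mean at least $2m$, so by the Chernoff bound it has fewer than $m$ rounds with probability at most $e^{-m/4}$. With probability at least $1/2$, all groups have at least $m$ rounds. Fix such a delay sequence.

We claim that, under any policy, some group has no received round. Suppose not. Pick a received round $t_K$ in the group of the first level-$K$ block. Given $t_j$, the interval $(t_j,t_j+2n_{j-1}]$ contains a level-$(j-1)$ block. Pick a received round $t_{j-1}$ in its group. All these intervals lie in $[T]$, because $n_K+2\sum_{i<K}n_i\le3n_K$. For each $j\ge1$,
$$t_j<t_0\le t_j+2\sum_{i<j}n_i\le t_j+4n_{j-1}\le t_j+d_{t_j}.$$
So $t_0$ lies in the windows of $K$ received rounds, contradicting (F1).

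Give each group an independent uniform sign. Let $x_t$ be the sign of the group containing $t$, and $0$ if there is none. Given the transcript, the signs of the unobserved groups remain independent and uniform. At least one such group exists, and it has at least $m$ rounds, so $\mathrm{Err}_T(x)\ge m$. Hence $\mathbb E_G\,\mathrm{Err}_T(x)\ge m/2$, which proves (E-4).

### C. A Fixed Power Law

Suppose that $\kappa_K<2$, so that $\beta<1$, and that $G(n)=\Theta(n^{-\beta})$.

In the upper bound, only the case $a\beta<1$ occurs. It uses the moment condition only through the inequality $\mathbb E\min\{1,zd_t/\mu\}\le Cz^\beta$ for $z>0$. Integrating the tail shows that this also holds if $G(n)\le(\mu/n)^\beta$, which is true for a large fixed $\mu$.

The nested construction uses only $G(4n_{j-1})\ge\nu_j$, which is true for a small fixed $\mu>0$. Its other conditions hold for large $T$. Since $m=\Theta(T^{1/\kappa_K})$ dominates $\sqrt T$, Lemma D-1 gives the lower bound. ∎

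## Appendix F: Proof of Proposition 1

Write $w_i=w_i(T)$, $\Delta_i=L_i-\alpha$, and $\rho_i=\min\{i+d_i,T\}$. By convexity and $\mathbb E[w_i\mid\mathcal F_{i-1}]=1$, the regret is at most $-\mathbb E\sum_iw_i\Delta_i(r_i-u)$.

Apply the increments $\eta w_i\Delta_i$ to $z_1$ one at a time, in order of $\rho_i$, including those still pending at the horizon. Then $z_i$ is the state reached after all increments $j$ with $\rho_j<i$.

The potential $\Psi(z)=\int_u^z(\Pi(v)-u)\,dv$ is nonnegative, and $\Psi(z_1)\le B^2/2$. By the mean value theorem, increment $i$ changes it by $\eta w_i\Delta_i(\Pi(\tilde z_i)-u)$ for a point $\tilde z_i$ with
$$|\tilde z_i-z_i|\le\eta w_i+\eta\sum_{j\in R_i}w_j,\qquad R_i=\{j\ne i:i\le\rho_j\le\rho_i\}.$$
Summing these changes shows that the regret is at most
$$\frac{B^2}{2\eta}+\sum_i\mathbb E\big[w_i\min\{B,|\tilde z_i-z_i|\}\big].$$
We have $w_i\le1+\lambda_i+d_i$, where $\lambda_i$ is $\mathcal F_{i-1}$-measurable. Also, $\mathbb E[w_iw_j]\le1$ by Lemma A-1(i). The $i$th summand is therefore at most
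$$\eta+\min\{B,\eta d_i\}+\mathbb E\min\{B,\eta\lambda_i\}+\min\{B,\eta|R_i|\}.\tag{F-1}$$
The second term is at most $\psi(d_i)$.

For the third term, charge each saturated round $s$ to the tracked round $j$ that enters its contest. On the $n$th such occasion for $j$, we have $n\le d_j$ and $\lambda_s=w_j(s-1)\ge n$. Hence
$$\min\{B,\eta\lambda_s\}\le w_j(s-1)\min\{\eta,B/n\}.$$
By optional stopping, the expected $n$th charge to $j$ is at most $\min\{\eta,B/n\}$. The third terms thus sum to at most $\sum_j\psi(d_j)$.

For the fourth term, a round with $\eta d_i\ge B$ contributes at most $B\le\psi(d_i)$. For any other round $i$, at most $d_i$ members of $R_i$ are later than $i$, and they contribute at most $\eta d_i\le\psi(d_i)$. An earlier member $j$ satisfies $i\in I_j$ and $i>\rho_j-B/\eta$. So each $j$ occurs as an earlier member for at most $\min\{d_j,B/\eta+1\}$ such rounds $i$. The fourth terms thus sum to at most $2\sum_i\psi(d_i)+\eta T$.

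Summing (F-1) over $i$ proves the proposition. ∎
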